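# The Local Scrambling Time of Globally Driven Quantum Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows can be reconstructed from the entanglement feature whenever the snapshot ensemble is locally scrambled. Small-system numerics suggest that one disordered spin chain in a randomly rotating uniform field soon comes close to this condition. We determine how long a globally driven system of $N$ qubits needs. We allow a fixed number of control fields with bounded amplitude and unlimited bandwidth, few-body couplings of bounded strength per qubit, up to $N/2$ ancillas, and one final measurement. Optimized over such simulators, with enough fields, the local scrambling time is $Ne^{-\Theta(\sqrt{\ln N})}$. The lower bound holds in every geometry. Below it, some pair of orthogonal states takes superexponentially many shots to distinguish. Without ancillas, the entanglement-feature reconstruction also overestimates some fidelities by an exponential factor. The upper bound is an exact construction with three-body terms on a bounded-degree graph and at most $\sqrt N$ ancillas. A variant with fifteen fields and no ancillas permits full tomography from $2^{O(N)}$ shots in the same time. For the disordered Ising chain with one field direction per step, we show that $\Omega(N/\ln N)$ steps are necessary.

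## I. Introduction

Classical shadow tomography [1] predicts many properties of a quantum state from randomized measurements. Each copy of the state $\rho$ is rotated by a random unitary $U$ and measured in the computational basis. The outcome $b$ is stored as the snapshot $\hat\sigma=U^\dagger|b\rangle\langle b|U$. The average snapshot is $\mathcal M[\rho]$ for a channel $\mathcal M$, and predictions follow by inverting this channel.

Hu, Choi and You [2] showed that $\mathcal M^{-1}$ is fixed by the entanglement feature, the list of average subsystem purities of the snapshots, provided the ensemble is *locally scrambled*. This means that it is invariant under independent rotations of the qubits. With individual addressing, one layer of gates enforces the condition, and logarithmic depth already reproduces the performance of global Clifford measurements [3–5]. For analog simulators, Ref. [2] proposed a much cheaper source of randomness: a single disordered Ising chain, driven by a uniform field with a random direction at each step. It found a small frame potential gap and accurate fidelity estimates for a seven-qubit GHZ state. Later numerics indicated that random global pulses anticoncentrate in time $O(\log N)$ [6].

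However, such a drive has only a few waveforms with which to randomize $N$ local bases. How long must it run before its snapshots are locally scrambled?

To our knowledge, earlier results leave this open. Van Kirk *et al.* [7] introduced the space of observables visible under limited control, and found that its dimension is about $2^NN^2$ for uniform rotations without interactions. Interacting systems can be universal under global control [6, 8, 9], so any general obstruction must depend on time. Lloyd and Montangero [10] bounded control times by counting the bits in a pulse, but their bound disappears as the bandwidth grows. The counting argument of Poulin *et al.* [11] needs no bandwidth assumption, but allows $\mathrm{poly}(N)$ bits per unit time.

In this work, we show that the optimal time is

$$T_*=N\exp\big[-\Theta(\sqrt{\ln N})\big].\tag{1}$$

This is exponentially longer than the logarithmic time needed for designs under local control [4], yet it is less than $N$ divided by any power of $\ln N$. Both facts have one cause. A fixed number of bounded waveforms can deliver $e^{\Theta(\sqrt{\ln N})}$ usable bits per unit time to an $N$-body system, and no more, however fast they vary.

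In Sec. II we prove the lower bound and derive its consequences for the sample complexity, the frame potential gap and the Ising model of Ref. [2]. In Sec. III we build a simulator that attains it. Sec. IV summarizes the result and its limits. The two longer derivations are in the appendices.

## II. Theoretical Framework

### A. Measurement Channel under Global Control

Consider $N$ system qubits and $N_a\le N/2$ ancillas prepared in $|0\rangle$. Write $n=N+N_a$ and $D=2^N$. A *simulator* consists of $m\ge2$ generators $G_a$, which stay the same in every shot. It evolves under

$$H(t)=\sum_{a=1}^m u_a(t)G_a,\qquad |u_a(t)|\le1,\tag{2}$$

where the waveforms $u_a$ are arbitrary measurable functions. Each $G_a=\sum_Pg_{a,P}P$ is a real combination of Pauli strings of weight between $1$ and $q$. We fix the unit of time by requiring

$$\sum_a\sum_{P:\,i\in\operatorname{supp}P}|g_{a,P}|\le1\quad\text{for every qubit }i.\tag{3}$$

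Any disorder and any interaction graph are allowed. A static Hamiltonian is a generator whose waveform is held at $1$. Throughout, $m$ and $q$ are fixed, constants may depend on them, and $N$ is sufficiently large.

One shot applies the propagator $U_u$ of a waveform of duration at most $T$ and then measures all $n$ qubits. The outcome $b$ corresponds to the system operator

$$E_{u,b}=\langle0|U_u^\dagger|b\rangle\langle b|U_u|0\rangle,$$

which has rank at most one. Given a distribution of waveforms, the *prior snapshot ensemble* draws $u$ and then draws the pure state $\hat\sigma=E_{u,b}/\operatorname{Tr}E_{u,b}$ with probability $\operatorname{Tr}E_{u,b}/D$. The measurement channel is

$$\mathcal M[X]=D\,\mathbb E_{\hat\sigma}\,\hat\sigma\operatorname{Tr}(\hat\sigma X)=\mathbb E_u\sum_b\frac{E_{u,b}\operatorname{Tr}(E_{u,b}X)}{\operatorname{Tr}E_{u,b}}.\tag{4}$$

For $N_a=0$ these are the definitions of Ref. [2]. As an operator on Hilbert–Schmidt space, $\mathcal M$ satisfies $0\le\mathcal M\le1$ and $\operatorname{Tr}\mathcal M=D$.

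Let $\overline{\mathcal M}$ be the channel obtained by applying independent Haar-random rotations to the qubits of $\hat\sigma$. It depends only on the entanglement feature, and its inverse is the reconstruction map of Ref. [2]. We use two notions of success:

- The ensemble is *locally scrambled* if $\mathcal M=\overline{\mathcal M}$. This asks for invariance of the second moment only, so our lower bound also covers stronger definitions.
- The ensemble is *well conditioned* if $\mathcal M\ge4^{-N}$. Then $\|\mathcal M^{-1}[\hat\sigma]\|_2\le4^N$, so $2^{O(N)}$ shots suffice for full tomography at constant accuracy.

Random Pauli measurements satisfy both, with $\mathcal M_{\rm Pauli}\ge3^{-N}$.

The channel $\overline{\mathcal M}$ is diagonal in the Pauli basis [12]. Let $F_i$ swap two copies of qubit $i$. Since $X\otimes X+Y\otimes Y+Z\otimes Z=2F-1$, the eigenvalue on strings with support $A$ is

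$$\lambda_A=3^{-|A|}\,\mathbb E\!\!\sum_{\operatorname{supp}P=A}\!\!(\operatorname{Tr}P\hat\sigma)^2=3^{-|A|}\,\mathbb E\operatorname{Tr}\Big[\hat\sigma^{\otimes2}\prod_{i\in A}(2F_i-1)\Big].$$

The operator $2F_i-1$ equals $1$ on the triplet and $-3$ on the singlet. Two copies of a pure state contain an even number of singlets. This recovers the known bound [13]

$$\lambda_{\{1,\dots,N\}}\ge3^{-N}.\tag{5}$$

Also $3^{|A|}\lambda_A\le2^{|A|}$, because purities are at most one. Therefore

$$\operatorname{Tr}\overline{\mathcal M}^2=\sum_A3^{|A|}\lambda_A^2\le\sum_A2^{|A|}\lambda_A=\mathbb E\operatorname{Tr}\Big[\hat\sigma^{\otimes2}\prod_i\big(1+\tfrac23(2F_i-1)\big)\Big]\le\Big(\frac53\Big)^N.\tag{6}$$

### B. Effective Dimension of the Reachable Set

The propagators $U_u$ may span the full operator space at arbitrarily short times, so an exact dimension count gives nothing. We ask instead for a small subspace that contains them to very high accuracy.

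Cut the evolution into intervals of length about $e^{-\ell}$. On each interval, the waveform enters only through its iterated integrals [14]. There are $m^r$ of these at order $r$, and they multiply nested commutators of total norm at most $ne^{-\ell r}$. Only orders up to about $(\ln n)/\ell$ have an appreciable effect. This leaves roughly $e^\ell m^{(\ln n)/\ell}$ parameters per unit time, which is smallest for $\ell\sim\sqrt{\ln n}$. A similar balance arises for high-order product formulas [15, 16]. Appendix A proves the following precise statement.

> **Theorem 1.** There is a constant $C_0\ge1$ with the following property. Let $1\le T\le n$, $\sqrt{\ln n}\le\ell\le\ln n$ and $1\le\Lambda\le n^2$. For every simulator obeying Eqs. (2) and (3), there is a linear space $\mathcal L$ of operators, of dimension $K$, such that
> $$\ln K\le Te^{C_0\ell}+C_0\Lambda/\ell,$$
> and every propagator of duration at most $T$ is within $\epsilon=e^{-\Lambda}$ of $\mathcal L$ in operator norm.

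The second term is what makes the theorem useful: accuracy $e^{-\Lambda}$ costs only $e^{o(\Lambda)}$ in dimension. Set $C=4C_0$ and $c=1/(2C_0^2)$, and suppose that

$$1\le T\le Ne^{-C\sqrt{\ln N}}.\tag{7}$$

For any $\kappa$ between $\sqrt{NT}$ and $N/100$, choose $\ell=\ln(N/T)/(2C_0)$ and $\Lambda=\kappa\ell/C_0$. These lie in the allowed ranges, and $Te^{C_0\ell}=\sqrt{NT}$. Hence

$$K\le e^{2\kappa}\le e^{N/50},\qquad\epsilon=(T/N)^{c\kappa}.\tag{8}$$

### C. Invisible States and Sample Complexity

We now form an approximate version of the visible space of Ref. [7]:

$$\mathcal V=\operatorname{span}\big\{\langle0|L^\dagger|b\rangle\langle b|L'|0\rangle:\ L,L'\in\mathcal L,\ b\in\{0,1\}^n\big\}.$$

Its dimension is at most $2^nK^2$. It is closed under adjoints, so orthogonality to $\mathcal V$ imposes at most $2^nK^2$ real conditions on a Hermitian operator.

Let $X$ be Hermitian and orthogonal to $\mathcal V$, and put $\tilde X=X\otimes|0\rangle\langle0|$. Given $u$, choose $L\in\mathcal L$ within $\epsilon$ of $U_u$. The diagonal of $L\tilde XL^\dagger$ vanishes, so

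$$\sum_b|\operatorname{Tr}E_{u,b}X|\le\|U_u\tilde XU_u^\dagger-L\tilde XL^\dagger\|_1\le3\epsilon\|X\|_1.\tag{9}$$

The same $X$ is nearly invisible to every waveform. We choose it in two ways.

First, let $r=2^{N_a}K^2+1$, which is less than $D$. The Hermitian matrices that vanish outside their first $r$ rows and first $r$ columns form a real space of dimension $2rD-r^2\ge rD>2^nK^2+1$. This space contains a nonzero traceless $X$ orthogonal to $\mathcal V$. After rescaling, $X=\rho_+-\rho_-$ for two states with orthogonal supports. Both have rank at most $r$, because the quadratic form of $X$ vanishes on a subspace of codimension $r$.

By Eq. (9), the outcome distributions of $\rho_\pm$ differ by at most $3\epsilon$ in total variation, for every waveform. Coupling the two experiments shot by shot bounds the distance after $M$ shots by $3M\epsilon$, even if waveforms are chosen adaptively. Success probability $2/3$ therefore requires $M\ge1/(9\epsilon)$.

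Second, $2^nK^2\le(2^{3/2}e^{1/25})^N<3^N$. The real span of the $3^N$ Pauli strings of full weight thus contains an $X$ orthogonal to $\mathcal V$ with $\operatorname{Tr}X^2=1$. We have $|\operatorname{Tr}E_{u,b}X|\le\operatorname{Tr}E_{u,b}$ and $\|X\|_1\le\sqrt D$. Equations (4), (5) and (9) give

$$\operatorname{Tr}X\mathcal M[X]\le3\epsilon\sqrt D,\qquad\operatorname{Tr}X\overline{\mathcal M}[X]\ge3^{-N}.\tag{10}$$

For $\kappa=N/100$, the first quantity is $e^{-\Omega(N\sqrt{\ln N})}$. We have proved the following.

> **Theorem 2.** Let a simulator obey Eqs. (2) and (3) with $N_a\le N/2$, and let $T$ obey Eq. (7).
>
> (i) No distribution of waveforms gives a locally scrambled or a well conditioned ensemble.
>
> (ii) For every $\kappa\in[\sqrt{NT},N/100]$, there are two states with orthogonal supports and rank at most $2^{N_a}e^{4\kappa}+1$ that take at least $\frac19(N/T)^{c\kappa}$ shots to distinguish with probability $2/3$. This holds for adaptive protocols with arbitrary post-processing.

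At $\kappa=N/100$ the cost is superexponential. For comparison, Clifford shadows distinguish two orthogonal states of rank $r$ with $O(r)$ shots, by estimating the projector onto one support [1]. Without ancillas, part (ii) is superpolynomial in the rank over the whole range of $\kappa$.

### D. Frame Potential Gap and Reconstruction Bias

In this subsection $N_a=0$. Reference [2] measures approximate local scrambling by the gap $\Delta=\mathcal F-\mathcal F_{\rm LS}$, where

$$\mathcal F=\mathbb E_{\hat\sigma,\hat\sigma'}(\operatorname{Tr}\hat\sigma\hat\sigma')^2=D^{-2}\operatorname{Tr}\mathcal M^2,\qquad\mathcal F_{\rm LS}=D^{-2}\operatorname{Tr}\overline{\mathcal M}^2.$$

Every snapshot is within Hilbert–Schmidt distance $3\epsilon$ of $\mathcal V$. If $\Pi$ projects onto $\mathcal V$, then $\operatorname{Tr}\Pi\mathcal M\ge D(1-9\epsilon^2)\ge D/2$. The Cauchy–Schwarz inequality and Eq. (6) give

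$$\mathcal F\ge\frac1{4K^2\,2^N},\qquad\mathcal F_{\rm LS}\le\Big(\frac5{12}\Big)^N.\tag{11}$$

Both numbers can be tiny while their ratio is exponentially large. A small absolute gap is therefore not evidence of local scrambling.

This has a direct effect on predictions. Suppose $\overline{\mathcal M}$ is invertible, and use $\overline{\mathcal M}^{-1}$ to estimate the overlap of a pure state $\psi$ with itself. The estimate converges to

$$f(\psi)=\operatorname{Tr}\big(\psi\,\overline{\mathcal M}^{-1}\mathcal M[\psi]\big),$$

whose correct value is $1$. Draw $\psi$ from the prior snapshot ensemble. By Eq. (4), $\mathbb Ef=D^{-1}\operatorname{Tr}(\overline{\mathcal M}^{-1}\mathcal M^2)$.

Twirling is an orthogonal projection on superoperators, so $\operatorname{Tr}(\overline{\mathcal M}\mathcal M)=\operatorname{Tr}\overline{\mathcal M}^2$. Using Cauchy–Schwarz and then $\mathcal M^2\le\mathcal M$,

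$$(\operatorname{Tr}\mathcal M^2)^2\le\operatorname{Tr}(\overline{\mathcal M}^{-1}\mathcal M^2)\operatorname{Tr}(\overline{\mathcal M}\mathcal M^2)\le\operatorname{Tr}(\overline{\mathcal M}^{-1}\mathcal M^2)\operatorname{Tr}\overline{\mathcal M}^2.$$

It follows that

$$\mathbb Ef\ge\frac{D\mathcal F^2}{\mathcal F_{\rm LS}}\ge\frac{(6/5)^N}{16K^4}.\tag{12}$$

Taking $\kappa=\sqrt{NT}$ makes $K=e^{o(N)}$.

> **Theorem 3.** Let a simulator obey Eqs. (2) and (3) with no ancillas, and let $T$ obey Eq. (7). For every distribution of waveforms,
> $$\Delta/\mathcal F\ge1-(5/6)^{N-o(N)}.$$
> If the entanglement-feature reconstruction map exists, its estimate of the self-overlap of a prior snapshot has mean at least $(6/5)^{N-o(N)}$.

These snapshots are also far from a state 2-design. Their second moment has weight $1-O(\epsilon)$ on the span of the vectors $L^\dagger|b\rangle\otimes L'^\dagger|b\rangle$. That span has dimension at most $DK^2$, so the Haar second moment gives it weight at most $2K^2/D$.

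### E. An Example: The Disordered Quantum Ising Model

The single-instance protocol of Ref. [2] uses $U=\prod_{t=1}^Te^{-iH_t}$ on a chain, with

$$H_t=\sum_{\langle ij\rangle}J_{ij}X_iX_j+h\sum_i(\cos\theta_t\,X_i+\sin\theta_t\,Y_i).$$

The couplings $J_{ij}$ and the field $h$ are fixed and bounded. Here the dimension bound is elementary and stronger.

The three operators in $H_t$ have total norm at most $gN$ for a constant $g$. Expand $U$ as a power series in the $2T$ variables $\cos\theta_t,\sin\theta_t$. The terms of total degree above $d$ have total norm at most $e^{-d+egNT}$. For $T\le N$, some $d=O(N^2)$ makes this at most $e^{-N^2}$. The remaining coefficients span a space with

$$K\le(d+1)^{2T}\le N^{5T},\qquad\epsilon=e^{-N^2}.$$

Equations (9)–(12) use only $K$ and $\epsilon$, and $K\le e^{N/50}$ whenever $T\le N/(250\ln N)$. Up to that time, every disorder instance and every distribution of angles fails to be locally scrambled, and the mean in Eq. (12) is exponentially large. There are also two orthogonal states of rank at most $N^{10T}+1$ that take $e^{N^2}/9$ shots to distinguish. At any fixed number of steps, their rank is polynomial.

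These asymptotic statements do not conflict with the seven-qubit results of Ref. [2]. They show that small bias for all states cannot persist at a size-independent evolution time.

### F. Additional Remarks on the Assumptions

Arbitrarily strong uniform single-qubit pulses do not evade the bounds. In their rotating frame, each $G_a$ becomes a bounded combination of a constant number of fixed $q$-body operators. The final frame rotation takes constant time with three more generators. Only the constants change.

Some limit on ancillas is necessary. With one ancilla per qubit, a fixed two-qubit gate implements a tetrahedral measurement on each qubit [17], which is locally scrambled in constant time. The ancilla-assisted analog protocols of Refs. [18, 19] likewise obtain their randomness from extra measurement outcomes.

Redrawing all couplings in every shot, as in the GUE2 ensemble of Ref. [2], is outside our model. So are intermediate measurements.

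## III. Constructive Demonstrations

We now construct simulators that apply any chosen product of single-qubit Clifford gates. Choosing the gates uniformly and independently gives random Pauli measurements. The single-qubit Clifford group is a 3-design [20], so this ensemble is locally scrambled through the third moment, the highest moment used in Ref. [2].

Each generator below is a sum of bounded terms on disjoint sets of at most three qubits. After identity terms are dropped, a constant rescaling of time enforces Eq. (3). We repeatedly use the identity $J=e^{-i\pi(1-J)/2}$ for a Hermitian involution $J$. It shows that a layer of disjoint involutions needs one generator and constant time.

### A. Local Scrambling in Linear Time

Label $L$ qubits by $\mathbb Z_L$, and call position $0$ the *head*. The maps $j\mapsto-j$ and $j\mapsto1-j$ are layers of disjoint swaps, and their composition is the cyclic shift. Two generators therefore carry each qubit past the head and back to its place in time $O(L)$. Moving data past a control site is a standard device in global control [8, 21].

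Add two generators on the head, for the Hadamard gate $\mathsf H$ and for $\mathsf S=\operatorname{diag}(1,i)$. Up to a phase, every single-qubit Clifford gate has the Euler form

$$\mathsf S^{j_1}\mathsf H\,\mathsf S^{j_2}\mathsf H\,\mathsf S^{j_3},\qquad j_1,j_2,j_3\in\{0,1,2,3\}.\tag{13}$$

With $L=N$, four generators give local scrambling in time $O(N)$, without ancillas.

### B. Local Scrambling in Sublinear Time

To go faster, set

$$k=\Big\lfloor\sqrt{(\log_2N)/8}\Big\rfloor\ge6,$$

and split the system into $2^k$ rings of nearly equal length. Each ring has an address $w\in\{0,1\}^k$. Two generators shift all rings together, and one applies $\mathsf H$ to all heads. By Eq. (13), it remains to apply $\mathsf S$ to an arbitrary set $Y$ of heads in much less than $2^k$ time. We do this by sending a very weak signal to each address in $Y$, and amplifying all the signals at once.

A *sensor* with address $w$ is a chain of $k+1$ ancillas, labeled $0,\dots,k$. Bond $j$ joins sites $j-1$ and $j$ and has color $w_j$. Six generators act on all sensors together:

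- Four generators $G_{\gamma,p}$ sum the hopping $|01\rangle\langle10|+|10\rangle\langle01|$ over the bonds with color $\gamma$ and with $j\equiv p\pmod2$.
- Two generators $\nu_0$ and $\nu_k$ sum $|1\rangle\langle1|$ over the first sites and the last sites, respectively.

All six annihilate an empty sensor. Write $|e_j\rangle$ for the sensor state with one excitation, at site $j$. Appendix B proves the following.

> **Lemma.** Let $k\ge6$ and $Y\subseteq\{0,1\}^k$. The six sensor generators admit a waveform of duration $O(k)$ that acts exactly as
> $$|e_0\rangle\mapsto\begin{cases}\exp\!\big(\tfrac{i\pi}2\,2^{-3k^2}\big)|e_0\rangle,&w\in Y,\\ |e_0\rangle,&w\notin Y.\end{cases}$$

We amplify this phase with a cat state, as in entanglement-enhanced spectroscopy [22]. Make each head the root of a complete binary tree of height $3k^2$, whose other nodes are ancillas. Each leaf is site $0$ of its own sensor, which has the address of the head.

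On a parent and its two children, consider the involution that exchanges $|1;00\rangle$ with $|0;11\rangle$ and fixes the other basis states. Use one generator for parents at even depth and one for parents at odd depth. Apply them alternately, starting with the even one, for $3k^2$ layers.

If the head is in $|0\rangle$, the tree stays empty. If it is in $|1\rangle$, then after $j$ layers exactly the nodes at depth $j$ are excited. Indeed, the next layer moves these excitations to depth $j+1$, and all its other gates act on $|0;00\rangle$. In the end, all $2^{3k^2}$ sensors of that tree are in $|e_0\rangle$.

Now apply the Lemma and reverse the tree layers. The excited branch gains the phase $i$ if $w\in Y$, and no phase otherwise. All ancillas return to $|0\rangle$. By linearity, this applies $\mathsf S$ to exactly the heads in $Y$, on any input state, in time $O(k^2)$.

Each ring position needs at most nine such rounds. The total time is

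$$O\big(k^2N2^{-k}\big)\le Ne^{-c'\sqrt{\ln N}}\tag{14}$$

for an absolute constant $c'>0$. There are eleven generators, and the number of ancillas is at most $2^k(k+2)2^{3k^2}\le2^{4k^2}\le\sqrt N$.

### C. Tomography without Ancillas

If we only require a well conditioned ensemble, the ancillas can be taken from the system. Set aside at most $\sqrt N$ system qubits as helpers for the trees and sensors, and place the others on the $2^k$ rings.

First apply a random product $V_{\rm h}$ of Clifford gates to the helpers, using Sec. III A. This takes four more generators and time $O(\sqrt N)$. Then run the waveform of Sec. III B for a random product $V$ on the other qubits.

The second stage maps $|0\rangle\otimes V^\dagger|b\rangle$ to $|0\rangle\otimes|b\rangle$, up to a phase. Whenever all helpers are measured as $0$, the snapshot is therefore

$$V_{\rm h}^\dagger|0\rangle\otimes V^\dagger|b\rangle.$$

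Under the prior, this is a uniformly random product of single-qubit stabilizer states, and these outcomes have probability at least $2^{-\sqrt N}$. Every other outcome adds a positive semidefinite term to Eq. (4). Hence

$$\mathcal M\ge2^{-\sqrt N}\mathcal M_{\rm Pauli}\ge2^{-\sqrt N}3^{-N}\ge4^{-N}.$$

Combining both constructions with Theorem 2 gives our main result.

> **Theorem 4.** Fix $m\ge15$ and $q\ge3$. Over all simulators obeying Eqs. (2) and (3), and all distributions of waveforms, each of the following tasks has optimal duration $Ne^{-\Theta(\sqrt{\ln N})}$:
>
> (a) producing a locally scrambled ensemble with at most $N/2$ ancillas;
>
> (b) producing a well conditioned ensemble with no ancillas.
>
> Both are attained on interaction graphs of bounded degree, and $\sqrt N$ ancillas suffice in (a).

## IV. Summary and Discussions

Local scrambling takes one layer of gates under individual addressing, but time $N^{1-o(1)}$ under global control with at most $N/2$ ancillas. Static disorder, chaotic interactions and high bandwidth cannot remove this cost. An ancilla-free measurement basis reveals $2^N$ directions in operator space, and the waveform must supply the variety needed to reach all $4^N$. Anticoncentration imposes no such requirement, since a single state can anticoncentrate. Our result is thus compatible with the logarithmic times seen in Ref. [6].

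The construction shows that the factor $e^{-\Theta(\sqrt{\ln N})}$ is real and that no linear lower bound holds in this model. It is purely asymptotic, since the condition $k\ge6$ already requires $N\ge2^{288}$.

Several cases remain open. We have not matched the constants in the exponent. Our trees do not embed locally in a lattice, so we do not claim the sublinear upper bound for lattices. For exact local scrambling with no ancillas, we locate the optimal time only between $Ne^{-O(\sqrt{\ln N})}$ and $O(N)$.

Finally, our bounds do not prevent a short global drive from estimating selected observables. Theorem 3 concerns one reconstruction map, and the invisible states of Theorem 2 may be mixed. It would be interesting to know whether a different estimator can predict every pure-state fidelity after a global drive of polylogarithmic duration.

## Appendix A: Iterated Integrals and the Dimension Bound

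We prove Theorem 1. The commutator count is of the kind used for Trotter errors [16]. The truncation follows the idea of sparse Taylor approximation in many parameters [23].

**Nested commutators.** For a word $v=(a_1,\dots,a_r)$, define

$$C_v=[G_{a_1},[G_{a_2},\dots,[G_{a_{r-1}},G_{a_r}]\dots]].$$

Let $|X|$ be the sum of the absolute values of the Pauli coefficients of $X$, so that $\|X\|\le|X|$. Equation (3) gives $\sum_a|G_a|\le n$. A commutator of $j$ generators contains strings of weight at most $jq$. For any such string $Q$, Eq. (3) gives $\sum_a|[G_a,Q]|\le2jq$. By induction,

$$\sum_{|v|=r}\|C_v\|\le n(2q)^{r-1}(r-1)!.$$

Set $\tau=e^{-\ell}/(2q)$, and define the Hermitian operators $B_v=i^{r-1}\tau^rC_v/r!$. Their norms $b_v$ satisfy

$$\sum_{|v|=r}b_v\le ne^{-\ell r}.\tag{A1}$$

Since $n$ is large, we may assume $\ell\ge2$.

**One interval.** For $z\in[0,1]$, let $U_z(t)$ be the propagator of $zH(t)$ on $[0,\tau]$. Then $U_0(\tau)=1$, and Duhamel's formula gives

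$$\partial_zU_z(\tau)=-iU_z(\tau)A(z),\qquad A(z)=\int_0^\tau U_z(t)^\dagger H(t)U_z(t)\,dt.$$

For any fixed operator $X$,

$$U_z(t)^\dagger XU_z(t)=X+iz\int_0^tU_z(t')^\dagger[H(t'),X]U_z(t')\,dt'.$$

Iterate this identity. The remainder with $r$ factors of $H$ contributes at most $ne^{-\ell r}$ to $A(z)$, by Eq. (A1), and so tends to zero. We obtain

$$A(z)=\sum_vz^{|v|-1}x_vB_v,\qquad x_v=\frac{r!}{\tau^r}\int_{0<t_1<\dots<t_r<\tau}u_{a_1}(t_1)\cdots u_{a_r}(t_r)\,d^rt.\tag{A2}$$

Each $x_v$ is real and lies in $[-1,1]$. The waveform enters $A(z)$ only through these numbers, and $A(z)$ is linear in them.

**The full evolution.** Pad the waveform with zeros and cut it into $J=\lceil T/\tau\rceil$ intervals. By Eq. (A2), $U_u$ is an ordered exponential over $J$ unit intervals of $z$. Its generator is Hermitian and linear in the variables $x_{j,v}$, where $1\le j\le J$. The Dyson series is an absolutely convergent power series,

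$$U_u=\sum_\alpha x^\alpha U_\alpha,\qquad\|U_\alpha\|\le\prod_{j,v}\frac{b_v^{\alpha_{j,v}}}{\alpha_{j,v}!}.\tag{A3}$$

The bound follows by replacing each inserted operator with its norm. The coefficients $U_\alpha$ do not depend on the waveform.

Let $r_0=\lceil2\ln(Jn)/\ell\rceil$. Call $x_{j,v}$ *short* if $|v|\le r_0$, and *long* otherwise. Group Eq. (A3) by its long variables:

$$U_u=\sum_\beta x_{\rm long}^\beta\,U_\beta(x_{\rm short}).$$

This is the Dyson series in the interaction picture of the short terms. Those terms generate unitaries, so

$$\|U_\beta(x_{\rm short})\|\le\prod_{\text{long }(j,v)}\frac{b_v^{\beta_{j,v}}}{\beta_{j,v}!}.\tag{A4}$$

Unitarity matters here, because it avoids a factor exponential in $nT$.

**Two truncations.** Define the weight of $\beta$ as $\sum_{j,v}|v|\beta_{j,v}$. First discard all $\beta$ of weight above $p=2(\Lambda+2)/\ell$. By Eqs. (A1) and (A4), the error is at most

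$$e^{-\ell p/2}\exp\Big(J\sum_{|v|>r_0}e^{\ell|v|/2}b_v\Big)\le e^{-\ell p/2}\exp\big(Jne^{-\ell r_0/2}\big)\le e^{-\Lambda-1}.$$

Next discard the remaining monomials whose degree in the short variables exceeds $d=\lceil3Jn+\Lambda+1\rceil$. By Eq. (A3) and $\sum_vb_v\le n$, this costs at most $e^{-d+eJn}\le e^{-\Lambda-1}$.

Let $\mathcal L$ be the span of the coefficients that survive. Every $U_u$ is within $e^{-\Lambda}$ of $\mathcal L$.

**Counting.** There are at most $2Jm^{r_0}$ short variables, so at most $(d+1)^{2Jm^{r_0}}$ short monomials survive. For the long monomials, use the generating function of the weight at $y=1/(2m)$. Their number is at most

$$y^{-p}\prod_{r\ge1}(1-y^r)^{-Jm^r}\le(2m)^p\exp\Big(2J\sum_{r\ge1}2^{-r}\Big)=(2m)^pe^{2J}.$$

Therefore

$$\ln K\le2Jm^{r_0}\ln(d+1)+2J+p\ln(2m).$$

In the stated parameter ranges, $J\le3qTe^\ell\le3qn^2$. It follows that $r_0=O((\ln n)/\ell)=O(\ell)$ and $\ln(d+1)=O(\ln n)=O(\ell^2)$. The first two terms are thus at most $Te^{O(\ell)}$. The last is at most $6\ln(2m)\Lambda/\ell$. ∎

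## Appendix B: Exact Phases on Selected Sensors

We prove the Lemma. Group commutators are a familiar tool for computing conjunctions [24] and for controlling inhomogeneous ensembles [25]. Here one commutator removes all cross-talk between addresses exactly.

The six generators act on each sensor separately and conserve its excitation number. We therefore work in the one-excitation space of a sensor with address $w$.

**Selecting an address.** Let $0<s\le2^{-k}$. For $y\in\{0,1\}^k$, define

$$R_y=e^{-isG_{y_k,k}}\cdots e^{-isG_{y_1,1}},$$

where the second subscript is read modulo $2$. Each factor acts on disjoint bonds and moves the excitation by at most one site. To travel from site $0$ to site $k$, it must cross bond $j$ at step $j$ for every $j$. This is possible only if $y=w$. Hence

$$|\langle e_k|R_y|e_0\rangle|^2=\eta\,\delta_{y,w},\qquad\eta=\sin^{2k}s.\tag{B1}$$

Define

$$P(\theta)=e^{i\theta\nu_0},\qquad P_y=R_y^\dagger e^{is\nu_k}R_y,\qquad Q_y=P(s)P_yP(-s)P_y^\dagger.$$

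With $|f_y\rangle=R_y^\dagger|e_k\rangle$, the first two act as

$$P(\theta)=1+(e^{i\theta}-1)|e_0\rangle\langle e_0|,\qquad P_y=1+(e^{is}-1)|f_y\rangle\langle f_y|.$$

If $y\ne w$, then $f_y$ is orthogonal to $e_0$ by Eq. (B1). The two operators commute, and $Q_y$ is the identity on the whole one-excitation space.

If $y=w$, both operators preserve the plane spanned by $e_0$ and $f_w$. Their group commutator has determinant one on that plane. In an orthonormal basis beginning with $e_0$,

$$Q_w=\begin{pmatrix}\alpha&-\bar\beta\\ \beta&\bar\alpha\end{pmatrix}.$$

Put $\mu=4\eta(1-\eta)\sin^2(s/2)$, so that $|\langle e_0|P_w|e_0\rangle|^2=1-\mu$. Then

$$\alpha=e^{is}\big[1+(e^{-is}-1)(1-\mu)\big]=1-\mu+\mu e^{is}.\tag{B2}$$

This number is the same for every address.

**Removing the leakage.** Choose $\vartheta\in[0,2\pi)$ with $e^{i\vartheta}=-\bar\alpha/\alpha$. Put $Q_Y=\prod_{y\in Y}Q_y$, and apply

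$$\Phi_Y=P(-\vartheta)\,Q_Y\,P(\vartheta)\,Q_Y.$$

If $w\notin Y$, this is the identity. If $w\in Y$, then $Q_Y$ acts as $Q_w$, and the four factors act in turn as

$$\binom10\mapsto\binom\alpha\beta\mapsto\binom{-\bar\alpha}\beta\mapsto\binom{-1}0\mapsto\binom{\alpha/\bar\alpha}0.$$

So $e_0$ returns to itself with the phase $\varphi(s)=2\arg\alpha$.

Each $Q_y$ takes time $O(ks)$, and the two large rotations $P(\pm\vartheta)$ are shared by all addresses. The total duration is $O(1+2^kks)=O(k)$.

**Tuning the phase.** By Eq. (B2), $\varphi$ is continuous and tends to zero with $s$. At $s=2^{-k}$, use $\eta\le1/2$ and $\sin x\ge x/2$ for $0\le x\le1$. For $k\ge6$, these give

$$\arg\alpha\ge\operatorname{Im}\alpha=\mu\sin s\ge\frac{\eta s^3}{16}\ge2^{-2k^2-5k-4}\ge2^{-3k^2}.$$

Thus $\varphi(2^{-k})>\frac\pi2\,2^{-3k^2}$. By the intermediate value theorem, some $s\in(0,2^{-k})$ has $\varphi(s)=\frac\pi2\,2^{-3k^2}$. ∎
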